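\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\Lop}{\mathscr L}
\newcommand{\Aop}{\mathscr A}
\newcommand{\lip}[1]{[\![#1]\!]}

\begin{document}
\title{Identification of Stationary Random Diffusion Coefficients\\ from a Single Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that one solution of $\nabla\cdot(q\nabla u)=0$ with nonzero mean gradient determines a stationary random coefficient $q$ up to a constant factor, without sources or inflow data. The result holds in every dimension $d\geq2$. It covers sufficiently smooth lognormal Mat\'ern fields of any variance and, more generally, smooth ergodic media that contain an arbitrarily small independent Gaussian component. We derive it from a theorem on the forward problem: steady Darcy flow through such a medium is ergodic, so that almost all streamlines see the same statistics. In the plane the proof shifts the stream function at vanishing entropy cost. In higher dimensions it reconnects streamlines by local changes of the medium that leave the surrounding flow exactly unchanged. We also obtain an explicit reconstruction formula and the strong convergence of finite noise least squares estimates to the true coefficient.
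\end{abstract}

\section{Introduction}
This paper concerns the recovery of the coefficient $q$ in the elliptic equation
\begin{equation}\label{eqn:model}
-\nabla\cdot(q\nabla u)=0\ \text{ on }\R^d,\qquad \Exp[\nabla u]=\be\neq0,
\end{equation}
from the solution $u$, when $q$ and $\nabla u$ are stationary random fields and $d\geq2$. Equation \eqref{eqn:model} is the corrector equation of stochastic homogenization and the basic model of groundwater flow under a regional gradient \cite{Dagan}. We call $u$ the pressure and $\sigma=q\nabla u$ the Darcy velocity, ignoring the physical sign. For given $u$, the coefficient satisfies the transport equation $\nabla u\cdot\nabla\log q=-\Delta u$, which leaves one factor free on every streamline. Deterministic uniqueness theorems therefore prescribe $q$ on the boundary or require a source of one sign \cite{Alessandrini,Bonito,Richter}. Neither is available in \eqref{eqn:model}.

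\vspace{1em}

Borggaard and van Wyk \cite{BvW}, working on a bounded domain with a source, treat the coefficient and the data as random fields on one probability space. They seek $q$ as a function of the Karhunen-Lo\`eve variables of the data. Such a method can be relied on to find the true coefficient only if $q$ is a function of the data and no other such function fits the data equally well. Geostatistical inversion \cite{Dagan,KV} usually settles this point for \eqref{eqn:model} by linearizing about a constant $q$, which gives a Fourier multiplier that vanishes only on a hyperplane. Other work estimates the law of a medium from effective coefficients \cite{Legoll,Vadeboncoeur}, or recovers it from data for which deterministic uniqueness is already known, such as the full Dirichlet-to-Neumann map \cite{Carstea}. We know of no earlier identifiability theorem for the nonlinear problem \eqref{eqn:model}.

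\vspace{1em}

We show that randomness supplies the missing inflow data. Under Assumption \ref{ass:medium}, which requires neither small variance nor decay of correlations, almost surely and for almost every $x$,
\begin{equation}\label{eqn:formula}
\log q(x)=\frac{\Exp[q\log q]}{\Exp[q]}+\lim_{T\to\infty}\int_0^T\Big(1-\frac tT\Big)\Delta u(Z_t(x))\,dt ,
\end{equation}
where $Z_t$ is the flow of $\nabla u$. Integrating $\Delta u$ along this flow is classical \cite{BMT,Richter}. The content of \eqref{eqn:formula} is that one and the same constant appears on almost every streamline.

\vspace{1em}

This follows once we know that the medium, as seen by a particle carried by $\sigma$, is an ergodic process. Its stationarity is well known \cite{PortStone,Zirbel}, and ergodicity is standard when molecular diffusion is added \cite{KLO}. A steady flow without diffusion poses two difficulties. Each streamline samples only a null set of the medium, so spatial ergodicity says nothing about it. Moreover, a local change of $q$ alters $\sigma$ everywhere, and the effect on a trajectory may grow exponentially.

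\vspace{1em}

We use different arguments for $d=2$ and $d\geq3$. In the plane, a weak perturbation spread over many distant scales shifts the stream function at infinity by any prescribed amount. This adapts the Mermin-Wagner argument of statistical mechanics \cite{MW,Pfister}. For $d\geq3$ we construct smooth local perturbations of the medium that join incoming streamlines to different outgoing ones and change nothing outside a small box. Proving indistinguishability by local surgery is an idea from percolation theory \cite{LyonsSchramm}. The main work here is to make the surgery compatible with both the equation and the law of the medium.

\vspace{1em}

In Section \ref{sec:problem} we state the ergodicity theorem and deduce identifiability from it. Sections \ref{sec:plane} and \ref{sec:space} prove ergodicity for $d=2$ and $d\geq3$. Section \ref{sec:finite} treats finite noise estimates, and Section \ref{sec:examples} illustrates the hypotheses with three examples.

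\section{The Stationary Identification Problem}\label{sec:problem}
\subsection{The Random Medium}
Let $k=2$ if $d=2$ and $k=9$ if $d\geq3$. Let $\Omega=C^k(\R^d)$, with the shifts $\tau_x\omega=\omega(\cdot+x)$ and a probability measure $\prob$. A \emph{stationary field} is a measurable function of the form $(x,\omega)\mapsto\Xi(\tau_x\omega)$.

\begin{assumption}\label{ass:medium}
The coefficient is $q=\exp\theta$ with $\theta(x)=\Theta(\omega(x))$, where $\Theta\in C^\infty(\R)$, $\Theta'>0$, and $\Theta'$, $\Theta''$ are bounded. The measure $\prob$ is the law of a sum $\omega_0+\xi$ of two independent fields such that
\begin{enumerate}
\item $\omega_0$ is stationary and ergodic, has $C^k$ sample paths, and $\Exp\exp(p|\omega_0(0)|)<\infty$ for all $p$;
\item $\xi$ is a centered stationary Gaussian field with spectral density $c_0(1+|\varkappa|^2)^{-\nu}$, for some $c_0>0$ and some integer $\nu\geq k+2d$.
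\end{enumerate}
\end{assumption}

This assumption is in force throughout. Since $\xi$ is mixing, $\prob$ is ergodic under the shifts. Both $q$ and $1/q$ have moments of all orders. The Cameron-Martin space of $\xi$ is $H=H^\nu(\R^d)$, and functions with disjoint supports are orthogonal in it. For $g\in H$ the law of $\omega+g$ is equivalent to $\prob$, and it tends to $\prob$ in total variation as $\|g\|_H\to0$ \cite{Bogachev}.

Call $v$ \emph{sublinear} if $R^{-1}v(R\,\cdot)\to0$ in $L^{4d/(2d-1)}(B_1)$ as $R\to\infty$. We use three known results.
\begin{itemize}
\item[(F1)] For every $\be$, equation \eqref{eqn:model} has a solution, linear in $\be$, such that $\nabla u$ is stationary, $\Exp[q|\nabla u|^2]<\infty$, and $u-\be\cdot x$ is a.s.\ sublinear. One has $\Exp[\sigma]=\bar q\be$ for a symmetric positive definite matrix $\bar q$. Almost surely, every sublinear solution of $\nabla\cdot(q\nabla v)=0$ on $\R^d$ is constant \cite[Lemmas 1, 2 and Theorem 1]{BFO}.
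\item[(F2)] For a positive, locally Lipschitz coefficient, the critical set of a nonconstant solution has locally finite $(d-2)$-dimensional Hausdorff measure \cite[Theorem 1.1]{NV}. Hence it is a null set with connected complement.
\item[(F3)] If $\Xi\in L^p(\Omega)$ with $1\leq p<\infty$, then a.s.\ $\Xi(\tau_{Lx}\omega)\rightharpoonup\Exp[\Xi]$ in $L^p_{\rm loc}(\R^d)$ as $L\to\infty$ \cite[Theorem 7.2]{JKO}.
\end{itemize}
We normalize $u(0)=0$ and write $J=q|\nabla u|^2$. By (F2), $J(0)>0$ a.s. By H\"older's inequality, $\nabla u(0)$ and $\sigma(0)$ lie in $L^{3/2}(\Omega)$. We call $\omega$ \emph{regular} if the almost sure statements in (F1) hold for it, together with (F3) for the finitely many fields to which we apply it. Two more almost sure properties will be added to this definition later.

\begin{lemma}\label{lem:perturb}
Let $\omega$ be regular and let $B$ be a ball. For each $g\in C^k(\R^d)$ vanishing outside $B$, the equation for the medium $\omega+g$ has a solution $u^g=u+z$, unique up to a constant, with $\nabla z$ in the closure of $\nabla C_c^\infty$ in $L^2(q\,dx)$. If $\omega+g$ is regular, then $u^g$ is its pressure.

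The map $g\mapsto\nabla u^g$ is smooth from $C^k$ into $C^{k-1}_{\rm loc}$. Its derivative in the direction $\dot g$ is $\nabla w$, where $w$ is the solution in the same energy class of
\begin{equation}\label{eqn:linearized}
\nabla\cdot(q\nabla w+h\sigma)=0,\qquad h=\Theta'\dot g ,
\end{equation}
and $q$, $\sigma$, $\Theta'$ are evaluated for the medium $\omega+g$.
\end{lemma}
\begin{proof}
The coefficient changes by a bounded positive factor on a bounded set. Existence, uniqueness and smooth dependence therefore follow from the Lax-Milgram lemma and interior Schauder estimates, and differentiation gives \eqref{eqn:linearized}. By H\"older's inequality and (F3),
\[
\|(\nabla z)(R\,\cdot)\|_{L^{4d/(2d+1)}(B_1)}\leq\Big(R^{-d}\int_{B_R}q^{-2d}\Big)^{1/(4d)}\Big(R^{-d}\int_{\R^d}q|\nabla z|^2\Big)^{1/2}\to0 .
\]
The Sobolev-Poincar\'e inequality, applied on dyadic balls, shows that $z$ is sublinear. The Liouville property in (F1) then identifies $u^g$ when $\omega+g$ is regular.
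\end{proof}

\subsection{Ergodicity and Identifiability}
Let $X_t$ be the flow of the divergence free $C^1$ field $\sigma$, and let $T_t\omega=\tau_{X_t(0)}\omega$ be the medium seen from the particle. The next lemma is standard \cite{PortStone,Zirbel}. We include the proof because $\sigma$ is unbounded.

\begin{lemma}\label{lem:flow}
Almost surely $X_t(0)$ exists for all $t\in\R$, and $T_t$ preserves $\prob$.
\end{lemma}
\begin{proof}
Let $C_z=z+[0,1)^d$ for $z\in\mathbb Z^d$, let $\Xi\geq0$, and set integrands to zero where $X_t$ is undefined. Since $X_t$ is injective and preserves volume, stationarity gives
\[
\Exp[\Xi\circ T_t]=\sum_z\Exp\int_{C_0}\mathbf 1_{\{X_t(x)\in C_z\}}\Xi(\tau_{X_t(x)}\omega)\,dx
=\Exp\int_{\R^d}\mathbf 1_{\{X_t(x)\in C_0\}}\Xi(\tau_{X_t(x)}\omega)\,dx\leq\Exp[\Xi].
\]
With $\Xi=|\sigma(0)|$, this shows that the trajectory has finite length on bounded time intervals, so it does not blow up. The inequality then compares two probability measures and must be an equality.
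\end{proof}

Our main results are the following two theorems.

\begin{thm}[Ergodicity of Darcy Flow]\label{thm:ergodic}
Under Assumption \ref{ass:medium}, the flow $(T_t)$ on $(\Omega,\prob)$ is ergodic for every $d\geq2$ and every $\be\neq0$.
\end{thm}

\begin{thm}[Identifiability]\label{thm:ident}
Under Assumption \ref{ass:medium}, the following hold for every $d\geq2$ and every $\be\neq0$.
\begin{enumerate}
\item[(i)] If a locally integrable stationary field $\tilde q$ satisfies $\nabla\cdot(\tilde q\nabla u)=0$ a.s., then $\tilde q=Cq$ for a deterministic constant $C$.
\item[(ii)] Almost surely, formula \eqref{eqn:formula} holds for almost every $x$. In particular, $q$ and $\nabla u$ generate the same $\sigma$-algebra up to null sets.
\item[(iii)] If two coefficients satisfy Assumption \ref{ass:medium} and their pressure gradients have the same law, then one has the law of a constant multiple of the other.
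\end{enumerate}
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:ident}, given Theorem \ref{thm:ergodic}]
For (i), we have $\nabla\cdot((\tilde q/q)\sigma)=0$. In any flow box of $\sigma$ this says that $\tilde q/q$ does not depend on time. By (F2), $\tilde q/q$ is a.e.\ invariant under each $X_t$. Its value at the origin is thus a $T_t$-invariant random variable, and hence constant.

For (ii), the equation gives $\frac d{dt}\theta(Z_t)=\nabla\theta\cdot\nabla u=-\Delta u$. Integrating twice,
\[
\theta(x)=\frac1T\int_0^T\theta(Z_t(x))\,dt+\int_0^T\Big(1-\frac tT\Big)\Delta u(Z_t(x))\,dt .
\]
Now $Z_T=X_S$ with $T=\int_0^Sq(X_s)\,ds$. The first term therefore equals $\int_0^S(q\theta)(X_s)\,ds\big/\int_0^Sq(X_s)\,ds$. By Birkhoff's theorem and Theorem \ref{thm:ergodic}, $T\to\infty$ with $S$, and this ratio tends to $\Exp[q\theta]/\Exp[q]$.

Part (iii) follows because the limit in \eqref{eqn:formula} is the same measurable function of $\nabla u$ for every medium.
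\end{proof}

The constant factor cannot be determined, since $q$ and $Cq$ have the same pressure. Up to this factor, one realization of $u$ determines the realization of $q$ and hence, by (F3), its law.

\subsection{Averages Along Streamlines}
Fix a bounded measurable $F:\Omega\to\R$ that depends only on the restriction of $\omega$ to a bounded set. Define
\begin{equation}\label{eqn:rho}
\rho(x,\omega)=\lim_{T\to\pm\infty}\frac{\int_0^TF(\tau_{X_t(x)}\omega)\,J(X_t(x))\,dt}{\int_0^TJ(X_t(x))\,dt}.
\end{equation}
The denominator equals $u(X_T(x))-u(x)$, so $\rho$ is the average of $F$ along the streamline with respect to pressure. Since $J>0$ a.e., Birkhoff's theorem gives the following, a.s.\ and for a.e.\ $x$: the trajectory exists for all time, $u(X_T(x))\to\pm\infty$, and the two limits in \eqref{eqn:rho} exist \emph{and are equal}. We add this property to the definition of a regular medium. The function $\rho$ is bounded and constant along streamlines, so $\nabla\cdot(\rho\sigma)=0$.

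\begin{lemma}\label{lem:reduction}
Suppose that for every such $F$, almost surely $\rho(\cdot,\omega)$ is a.e.\ constant on $\R^d$. Then $(T_t)$ is ergodic.
\end{lemma}
\begin{proof}
The constant is shift invariant, hence deterministic. By Birkhoff's theorem, $\rho(0,\cdot)$ is the conditional expectation of $F$ given the $T_t$-invariant $\sigma$-algebra, under the measure $J(0)\,d\prob/\Exp[J]$. The functions $F$ are dense in $L^1$ of this measure, which is equivalent to $\prob$. The invariant $\sigma$-algebra is therefore trivial.
\end{proof}

\section{The Planar Problem}\label{sec:plane}
Let $d=2$, put $a=1/q$, and let $\perp$ denote rotation by $\pi/2$. The stream function is defined by $\nabla\psi=\sigma^\perp$ and $\psi(0)=0$. It is of class $C^2$ and solves $\nabla\cdot(a\nabla\psi)=0$. The map $f=(u,\psi)$ has Jacobian $J=a|\nabla\psi|^2$.

\subsection{Stream Coordinates}
We begin with two elementary facts.

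\begin{lemma}\label{lem:circles}
(a) Let $v_n\rightharpoonup v$ in $W^{1,3/2}_{\rm loc}(\R^2)$, with all functions continuous. For any center and a.e.\ radius, a subsequence converges uniformly on the corresponding circle.

(b) Let $\omega$ be regular. Suppose $z\in C^1(\R^2)$ has $\int a|\nabla z|^2<\infty$ and solves $\nabla\cdot(a\nabla z)=0$ outside a disc $B_{R_0}$. Then there are radii $R_n\to\infty$ with
\begin{equation}\label{eqn:circles}
\int_{\partial B_{R_n}}(1+a)|\nabla z|\to0 .
\end{equation}
Moreover, $z$ satisfies the maximum principle on $\R^2\setminus B_R$ for all $R>R_0$, and has a finite limit at infinity. The same holds with $q$ in place of $a$.
\end{lemma}
\begin{proof}
For (a), Fatou's lemma gives, for a.e.\ radius, a subsequence that is bounded in $W^{1,3/2}$ on the circle. This space imbeds compactly in the continuous functions, and convergence of traces identifies the limit.

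For (b), the Cauchy-Schwarz inequality and (F3) give $\int_{R<|x|<2R}(1+a)|\nabla z|=o(R)$, which yields \eqref{eqn:circles}. Let $M=\max_{\partial B_R}z$ and $\varphi=\min\{(z-M)_+,1\}$. Testing the equation with $\varphi$ on $B_{R_n}\setminus B_R$ and letting $n\to\infty$ gives $\int_{|x|>R}a|\nabla\varphi|^2=0$. Hence $z\leq M$ outside $B_R$, and the same argument applies to $-z$. By \eqref{eqn:circles}, the oscillation of $z$ outside $B_{R_n}$ tends to zero.
\end{proof}

\begin{lemma}\label{lem:profile}
For regular $\omega$ there is a bounded function $\varrho_\omega$ on $\R$ with $\rho=\varrho_\omega(\psi)$ a.e. The map $f$ carries $J\,dx$ to Lebesgue measure, and for all $\chi\in C_c(\R)$,
\begin{equation}\label{eqn:tube}
\int_\R\chi\,\varrho_\omega\,dc=\lim_{L\to\infty}\frac1L\int_{\{0<u<L\}}F(\tau_x\omega)\,\chi(\psi)\,J\,dx .
\end{equation}
\end{lemma}
\begin{proof}
We use a degree argument; compare the univalence theorem of \cite{AN}. By (F3), $L^{-1}f(Lx)$ converges weakly in $W^{1,3/2}_{\rm loc}$ to the linear map $x\mapsto(\be\cdot x,(\bar q\be)^\perp\cdot x)$, whose determinant is $\be\cdot\bar q\be>0$. Both components of $f$ satisfy the maximum principle. Lemma \ref{lem:circles}(a), applied on small circles, shows that the convergence is locally uniform. Thus $f$ is proper and has degree one. Since $J\geq0$, each regular value has exactly one preimage, and the area formula gives the statement about $J\,dx$.

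By Sard's theorem, a.e.\ $c$ is a regular value of $\psi$. Every $(t,c)$ is then a regular value of $f$, so $u$ maps $\{\psi=c\}$ diffeomorphically onto $\R$. This level set is therefore a single streamline. For a.e.\ $c$, the value of $\rho$ on it exists and equals
\[
\varrho_\omega(c)=\lim_{L\to\infty}\frac1L\int_0^LF(\tau_{f^{-1}(t,c)}\omega)\,dt .
\]
Since $\nabla\psi\neq0$ a.e., the remaining level sets fill a null set. A change of variables and dominated convergence give \eqref{eqn:tube}.
\end{proof}

A local change of the medium can only translate the profile $\varrho_\omega$.

\begin{lemma}\label{lem:shift}
Let $g\in C_c^\infty(\R^2)$, let $\omega$ and $\omega+g$ be regular, and let $\psi^g$ be the stream function of $\omega+g$. Then $\delta(\omega,g)=\lim_{|x|\to\infty}(\psi^g-\psi)$ exists, and
\[
\varrho_{\omega+g}(c+\delta(\omega,g))=\varrho_\omega(c)\quad\text{for a.e. }c .
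\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:perturb}, $u^g-u$ has finite $q$-energy. Hence $\psi^g-\psi$ has finite $a$-energy, and $\sqrt{J^g}-\sqrt J\in L^2(\R^2)$. By Lemma \ref{lem:circles}(b), both $u^g-u$ and $\psi^g-\psi$ are bounded and have limits at infinity.

Compare the integral in \eqref{eqn:tube} for $(\omega,\chi)$ with that for $(\omega+g,\chi(\cdot-\delta))$. Both integrands are supported in a set $E_L=\{-C<u<L+C,\ |\psi|<C\}$, and $\int_{E_L}J=O(L)$. Replacing $J^g$ by $J$ therefore costs $O(\sqrt L)$. Replacing $u^g$ by $u$, and $F(\tau_x(\omega+g))$ by $F(\tau_x\omega)$, costs $O(1)$. Replacing $\chi(\psi^g-\delta)$ by $\chi(\psi)$ costs $o(L)$. The two limits are thus equal.
\end{proof}

\subsection{Shifting the Stream Function}
Let $\eta$ be smooth with compact support in $\{1<|x|<2\}$, and put $\eta_L(x)=L^{-1}\eta(x/L)$. Because $d=2$, we have $\|\eta_L\|_H\leq\|\eta\|_H$ for $L\geq1$.

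\begin{lemma}\label{lem:onescale}
There is a deterministic linear functional $\Lambda\neq0$ such that, for each $\eta$, almost surely $\delta(\omega,\eta_L)\to\Lambda(\eta)$ as $L\to\infty$ through the integers.
\end{lemma}
\begin{proof}
Almost surely $\omega$ and all $\omega+\eta_L$ are regular. Let $z_L(x)=(\psi^{\eta_L}-\psi)(Lx)$. For a stationary field $v$, write $v^{(L)}(x)=v(Lx)$. Subtracting the equations for the two stream functions gives, for $\varphi\in C_c^1(\R^2)$,
\begin{equation}\label{eqn:zL}
\int\Big(1-\frac{\kappa_L}L\Big)a^{(L)}\nabla z_L\cdot\nabla\varphi=\int\kappa_L\,(a\nabla\psi)^{(L)}\cdot\nabla\varphi .
\end{equation}
Here $\kappa_L$ is supported in $\operatorname{supp}\eta$, and $\kappa_L=\Theta'(\omega)^{(L)}\eta+O(1/L)$ uniformly. Since $z_L$ is bounded, \eqref{eqn:circles} allows us to take $\varphi=z_L$. This gives
\[
\int_{\R^2}a^{(L)}|\nabla z_L|^2\leq C\int_{B_2}J^{(L)}\leq C .
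\]
After subtracting constants and passing to a subsequence, $z_L\to\bar z$ weakly in $W^{1,3/2}_{\rm loc}$ and strongly in $L^3_{\rm loc}$. For every test field $V$ we have $|\int\nabla z_L\cdot V|^2\leq C\int q^{(L)}|V|^2$, so $\nabla\bar z\in L^2(\R^2)$.

We identify $\bar z$ by Tartar's method of oscillating test functions (see \cite{JKO}). The mean gradient $\mathbf p=(\bar q\be)^\perp$ of $\psi$ depends invertibly on $\be$. Let $\psi_1,\psi_2$ be the stream functions whose mean gradients are the coordinate vectors, so that $\psi=p_1\psi_1+p_2\psi_2$. The vectors $\Exp[a\nabla\psi_i]$ are the columns of $\bar a=\bar q/\det\bar q$. For $\varphi\in C_c^\infty$, insert
\[
\varphi_L=\varphi+\sum_i\big(L^{-1}\psi_i(Lx)-x_i\big)\partial_i\varphi
\]
into \eqref{eqn:zL}. By the uniform convergence in the proof of Lemma \ref{lem:profile}, $\nabla\varphi_L=\sum_i(\nabla\psi_i)^{(L)}\partial_i\varphi+o(1)$ uniformly. Since $a\nabla\psi_i$ is divergence free, the left side of \eqref{eqn:zL} equals
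\[
-\sum_i\int z_L\,(a\nabla\psi_i)^{(L)}\cdot\nabla\partial_i\varphi+o(1)\ \longrightarrow\ \int\nabla\bar z\cdot\bar a\nabla\varphi .
\]
By (F3), the right side tends to $\int\eta\,\mathbf v\cdot\nabla\varphi$, where $v_i=\Exp[\Theta'a\nabla\psi\cdot\nabla\psi_i]$. Note that $\mathbf v\neq0$, because $\mathbf v\cdot\mathbf p=\Exp[\Theta'J]>0$. Let $\Gamma$ be the fundamental solution of $\nabla\cdot\bar a\nabla$. Then $\bar z=\Gamma*(\mathbf v\cdot\nabla\eta)$ up to a constant, and
\[
\bar z(\infty)-\bar z(0)=\int\eta\,\mathbf v\cdot\nabla\Gamma=:\Lambda(\eta).
\]
Finally, $z_L$ satisfies the maximum principle in $\{|x|<1\}$ and in $\{|x|>2\}$. Lemma \ref{lem:circles}(a), applied on arbitrarily small and arbitrarily large circles, gives $\delta(\omega,\eta_L)=z_L(\infty)-z_L(0)\to\Lambda(\eta)$. The limit does not depend on the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic} for $d=2$]
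Fix $t\in\R$ and choose $\eta$ with $\Lambda(\eta)=t$. Given $n$, we choose $g_i=\eta_{L_i}/n$ for $i=1,\dots,n$ in turn, with $L_i>2L_{i-1}$. The law of $\omega+g_1+\dots+g_{i-1}$ is equivalent to $\prob$. By Lemma \ref{lem:onescale}, we can therefore take $L_i$ so large that
\[
\prob\big(|\delta(\omega+g_1+\dots+g_{i-1},g_i)-t/n|>n^{-2}\big)<n^{-2}.
\]
Let $g^{n}=g_1+\dots+g_n$. The shifts add and the supports are disjoint, so
\[
\delta(\omega,g^{n})\to t\ \text{ in probability},\qquad\|g^{n}\|_H^2\leq\|\eta\|_H^2/n\to0 .
\]
For any bounded measurable $\Xi$, the second property implies $\Xi(\omega+g^n)\to\Xi(\omega)$ in probability. This is clear for continuous $\Xi$, and follows in general from approximation in $L^1(\prob)$ and the convergence of the laws in total variation. Take $\Xi(\omega)=\int\chi\varrho_\omega$. Lemma \ref{lem:shift} then gives
\[
\int\chi(c+t)\varrho_\omega(c)\,dc=\int\chi(c)\varrho_\omega(c)\,dc\quad\text{a.s.}
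\]
Thus $\varrho_\omega$ is a.s.\ invariant under all rational translations, and so is constant. Lemmas \ref{lem:profile} and \ref{lem:reduction} complete the proof.
\end{proof}

\section{The Problem in Three or More Dimensions}\label{sec:space}
Let $d\geq3$ and $\Lop=\Delta+\nabla\theta\cdot\nabla$. Then $\Lop u=0$, and \eqref{eqn:linearized} reads $\Lop w+\nabla u\cdot\nabla h=0$. We call a compactly supported $h$ \emph{invisible} if $w$ can also be taken with compact support. We will use invisible perturbations to move streamlines across one another. This needs a nondegeneracy property, which fails for uniform flow but holds almost surely.

\subsection{A Nondegeneracy Condition}
\begin{lemma}\label{lem:nondeg}
Almost surely, the following holds at every $x$ with $\nabla u(x)\neq0$. Suppose that $v$ is $C^3$ near $x$, that $\nabla u\cdot\nabla v=0$ near $x$, and that $(\Lop v)(Z_t(x))=0$ for all small $t\geq0$. Then $\nabla v(x)=0$ and $D^2v(x)=0$.
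\end{lemma}
\begin{proof}
Put $Z=Z_t(x)$, $p=\nabla v(Z)$ and $M=D^2v(Z)$. Differentiating $\nabla u\cdot\nabla v=0$ twice gives
\begin{equation}\label{eqn:ode}
\dot Z=\nabla u,\qquad\dot p=-D^2u\,p,\qquad\dot M=-D^2u\,M-M\,D^2u-D^3u[p].
\end{equation}
We have $\Lop v=\operatorname{tr}M+\nabla\theta\cdot p$. Using \eqref{eqn:ode} and $\nabla(\Lop u)=0$, we find $\frac d{dt}(\Lop v)(Z)=-2\lambda(t)$, where
\[
\lambda(t)=D^2u:M+(\nabla\Delta u+D^2u\,\nabla\theta)\cdot p .
\]
Regard $\lambda$ as a function of the medium and of the initial value $\pi=(x,p_0,M_0)\in\R^n$ of \eqref{eqn:ode}, where $n=2d+d(d+1)/2$. Fix rationals $0<t_1<\dots<t_{n+1}$ and let $\Psi(\omega,\pi)=(\lambda(t_i))_i\in\R^{n+1}$. Call $\pi$ admissible if $\nabla u(x)\neq0$, $(p_0,M_0)\neq0$, and $Z$ exists up to time $t_{n+1}$. It suffices to show that a.s.\ $\Psi(\omega,\cdot)$ has no admissible zero.

\emph{Step 1: for regular $\omega$ and admissible $\pi$, the derivative of $\Psi$ in the medium is onto.} The points $x_i=Z_{t_i}(x)$ are noncritical. They are distinct, since $u$ increases strictly along $Z$. Fix $i$ and put $b=\nabla u(x_i)$. Let $j=3$ if $p_0\neq0$, and $j=2$ if $p_0=0$. Given a homogeneous polynomial $P$ of degree $j$, choose $\zeta\in C_c^\infty$ with $b\cdot\nabla\zeta=P$ near $0$. Set
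\[
\zeta_r=r^{j+1}\zeta\Big(\frac{\cdot-x_i}r\Big),\qquad h_r=-\Delta\zeta_r,\qquad\tilde w_r=b\cdot\nabla\zeta_r .
\]
Let $w_r$ solve \eqref{eqn:linearized} for the direction $\dot g=h_r/\Theta'\in C_c^k$. Since $\Delta\tilde w_r+b\cdot\nabla h_r=0$,
\[
\Lop(w_r-\tilde w_r)=-\nabla\theta\cdot\nabla\tilde w_r-(\nabla u-b)\cdot\nabla h_r .
\]
The right side is $O(r^{1/2})$ in $C^{j-2,1/2}$, and the energies of $w_r$ and $\tilde w_r$ tend to zero as $r\to0$. Schauder estimates give $\nabla(w_r-\tilde w_r)\to0$ in $C^{j-1}_{\rm loc}$. Hence the derivatives of $w_r$ of orders $1,\dots,j$ are locally bounded, uniformly in $r$. They tend to zero pointwise, except that $D^jw_r(x_i)\to D^jP$.

If $j=2$, then $p\equiv0$ for every medium, and all terms containing $p$ drop out. In both cases, therefore, the forcing in the linearization of \eqref{eqn:ode} is bounded and tends to zero for $t\neq t_i$. So the variation of $(Z,p,M)$ tends to zero. If $j=3$, we also have $\nabla h_r=O(r)$. The variation of $\lambda(t_l)$ thus tends to $0$ for $l\neq i$. For $l=i$ it tends to
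\[
\nabla\Delta P\cdot p(t_i)\quad\text{if }j=3,\qquad D^2P:M(t_i)\quad\text{if }j=2 .
\]
By the linearity of \eqref{eqn:ode} in $(p,M)$, we have $p(t_i)\neq0$ in the first case and $M(t_i)\neq0$ in the second. A suitable $P$ makes the limit nonzero. The range of the derivative is a closed subspace, so it contains every coordinate vector.

\emph{Step 2: counting dimensions.} By density, the derivative is already onto when restricted to some $n+1$ directions $g_1,\dots,g_{n+1}$ from a fixed countable subset of $C_c^\infty$. Fix such directions and write $g_\alpha=\sum\alpha_ig_i$. Let $E$ be the set of regular $\omega$ for which some admissible $\pi$ has $\Psi(\omega,\pi)=0$ and $\partial_\alpha\Psi(\omega+g_\alpha,\pi)|_{\alpha=0}$ invertible. As the projection of a Borel set, $E$ is universally measurable.

For regular $\omega$, define $\Psi(\omega+g_\alpha,\pi)$ for all $\alpha$ through Lemma \ref{lem:perturb}. The zeros $(\alpha,\pi)$ at which $\partial_\alpha\Psi$ is invertible form a $C^1$ manifold of dimension $n$. Its projection to $\alpha\in\R^{n+1}$ is a null set, so $\omega+g_\alpha\notin E$ for a.e.\ $\alpha$. By Fubini's theorem, $\prob(\omega+g_\alpha\in E)=0$ for some $\alpha$. Equivalence of the laws gives $\prob(E)=0$. There are countably many such sets $E$.
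\end{proof}

We add the conclusion of Lemma \ref{lem:nondeg} to the definition of a regular medium.

\subsection{Invisible Perturbations}\label{sec:invisible}
Fix a ball $B$. Let $H_B=H_0^\nu(B)\subset H$ and $W=H_0^{k+d}(B)\subset C^k(\R^d)$, with functions extended by zero. The imbedding $H_B\hookrightarrow W$ is Hilbert-Schmidt, since $\nu-k-d>d/2$. The splitting $H=H_B\oplus H_B^\perp$ gives a decomposition $\omega=\omega'+g$ into independent parts, where the law $\mu$ of $g$ is the Gaussian measure on $W$ with Cameron-Martin space $H_B$.

For a.e.\ $\omega'$, the medium $\omega'+g$ is regular for $\mu$-a.e.\ $g$. Fix such an $\omega'$, and call $g$ regular if $\omega'+g$ is. By Lemma \ref{lem:perturb}, $\nabla u$ extends to a smooth function of $g\in W$ with values in $C^8_{\rm loc}$. All objects below depend on $g$.

Fix a regular $g_*$ and a point $x_*\in B$ at which its pressure has nonzero gradient. Let $y\in\R^{d-1}$ parametrize the orthogonal complement of this gradient, and define
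\[
\Phi(t,y)=Z_t(x_*+y),\qquad Q=(-\ell,\ell)\times Q',\qquad Q'=(-\ell',\ell')^{d-1},\qquad Q_\lambda=\lambda\overline Q .
\]
In these coordinates $\nabla u\cdot\nabla=\partial_t$ and $q\,dx=m\,dt\,dy$. The density $m$ depends only on $y$, because $\nabla\cdot\sigma=0$. Put $A=m\,D\Phi^{-1}D\Phi^{-T}$, with the index $0$ standing for $t$. Then $m\Lop=\Aop:=\operatorname{div}(A\nabla\,\cdot)$, and \eqref{eqn:linearized} becomes
\begin{equation}\label{eqn:box}
\Aop w+m\,\partial_th=0 .
\end{equation}
For $v=v(y)$ we have
\[
\Aop v=\sum_{i,j\geq1}A^{ij}\partial_i\partial_jv+\sum_{j\geq1}c^j\partial_jv,\qquad c^j=\sum_{i\geq0}\partial_iA^{ij}.
\]
Apply Lemma \ref{lem:nondeg} to quadratic polynomials $v(y)$. It shows that for $g=g_*$ and $y=0$, the functions
\begin{equation}\label{eqn:family}
t\mapsto A^{ij}(t,y)\quad(1\leq i\leq j\leq d-1),\qquad t\mapsto c^j(t,y)\quad(1\leq j\leq d-1)
\end{equation}
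are linearly independent on every neighborhood of $t=0$.

Choose $\ell$ small, and a smooth weight $\vartheta(t)\geq0$ supported in $|t|<\ell/4$ with $\vartheta(0)>0$. Then choose $\ell'$, and finally an open ball $U\subset W$ about $g_*$, so small that the following hold uniformly for $g\in U$.
\begin{itemize}
\item[(B1)] $\Phi$ is a diffeomorphism from a neighborhood of $\overline Q$ onto a fixed open subset of $B$, and $\Phi(Q_{1/4})$ contains a fixed open neighborhood $V$ of $x_*$.
\item[(B2)] The values of $u$ on the face $t=-\ell$ are smaller, and those on the face $t=\ell$ are larger, than all its values on $Q_{3/4}$.
\item[(B3)] The Gram matrix of \eqref{eqn:family} in $L^2(\vartheta\,dt)$ has a bounded inverse for $y\in\overline{Q'}$.
\end{itemize}
For a function of $g\in U$ with values in a Banach space $E$, let $\lip{\cdot}_E$ denote its supremum norm plus its Lipschitz constant. For small $U$, this quantity is finite for $\nabla u$ in $C^8(\overline B)$. It is then finite for $\Phi^{\pm1}$ in $C^7$, for $A$ and $m^{\pm1}$ in $C^6$, and for $c^j$ in $C^5$.

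By (B3), there are functions $\phi_1,\dots,\phi_{d-1}$ of $(t,y)$, each equal to $\vartheta$ times a combination of \eqref{eqn:family} with coefficients depending on $y$, such that
\[
\int\phi_jA^{il}\,dt=0,\qquad\int\phi_jc^l\,dt=\delta_{jl}\qquad(i,j,l\geq1),\qquad\lip{\phi_j}_{C^5}<\infty .
\]
For a vector field $\gamma(y)$ on $Q'$, put $w_\gamma=\sum_j\gamma_j\phi_j$. Since $(A\nabla w)^j=\sum_{i\geq0}\partial_i(A^{ij}w)-c^jw$, we obtain
\begin{equation}\label{eqn:flux}
\int(A\nabla w_\gamma)^j\,dt=-\gamma_j\quad(j\geq1),\qquad\int\Aop w_\gamma\,dt=-\operatorname{div}\gamma .
\end{equation}
The first identity says that we can prescribe the net flux across the streamlines. The second lets us solve \eqref{eqn:box} with a right hand side and without enlarging supports.

\begin{lemma}\label{lem:solve}
Let $\frac14\leq\lambda\leq\frac12$, and let $f$ be supported in $Q_\lambda$ with $\int_Qf=0$. Then there are $w,h$ supported in $Q_\lambda$ with
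\[
\Aop w+m\,\partial_th=f,\qquad\lip{w}_{C^5}+\lip{h}_{C^3}\leq C\lip{f}_{C^5},
\]
where $C$ does not depend on $\lambda$.
\end{lemma}
\begin{proof}
Fix a smooth $\beta$ supported in $(-\ell'/4,\ell'/4)$ with integral one. Define
\[
\bar f_0=\int f\,dt,\qquad\bar f_j=\beta(y_1)\cdots\beta(y_j)\int\bar f_0\,dy_1\cdots dy_j,\qquad\gamma_j=\int_{-\ell'}^{y_j}(\bar f_j-\bar f_{j-1})\,dy_j .
\]
Then $\gamma$ is supported in $\lambda\overline{Q'}$. Since $\bar f_{d-1}=0$, we have $-\operatorname{div}\gamma=\bar f_0$. Take $w=w_\gamma$ and $h=m^{-1}\int_{-\ell}^t(f-\Aop w)\,dt$. By \eqref{eqn:flux}, $h$ vanishes for $t>\lambda\ell$. The bounds follow from these formulas.
\end{proof}

If $\operatorname{div}\gamma=0$, then \eqref{eqn:flux} already gives an invisible perturbation with $w=w_\gamma$. It is rougher than the medium, however, so adding it may lead to a singular law. We need a perturbation in $H_B$. We get one by mollifying, correcting the resulting error in a slightly larger box, and repeating.

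\begin{lemma}\label{lem:invisible}
Let $\gamma$ be smooth, divergence free and supported in $\frac14Q'$. For every small $\epsilon>0$ there is a bounded Lipschitz map $G:U\to H_B$ with the following property. For each $g\in U$, the function $h=\Theta'G(g)$ is supported in $Q_{1/2}$, and \eqref{eqn:box} has a solution $w$ supported in $Q_{1/2}$ with
\[
\|w-w_\gamma\|_{H^1(Q)}\leq C\epsilon .
\]
Here $C$ does not depend on $g$ or $\epsilon$.
\end{lemma}
\begin{proof}
Let $\lambda_n=\frac12-2^{-n-2}$. Start from $w_0=w_\gamma$ and $h_0=-m^{-1}\int_{-\ell}^t\Aop w_0\,dt$. By \eqref{eqn:flux}, this pair solves \eqref{eqn:box} and is supported in $Q_{\lambda_0}$. Below, constants do not depend on $n$ or $\epsilon$.

Suppose $h_n$ is supported in $Q_{\lambda_n}$ and $\lip{h_n}_{C^3}<\infty$. Let $\varphi_n$ be a standard mollifier of radius $\epsilon^{n+1}$. In the \emph{Euclidean} variable $x$, define
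\[
G_n=\varphi_n*(h_n/\Theta'),\qquad r_n=\Theta'G_n-h_n .
\]
For small $\epsilon$, both are supported in the box of size $\lambda_n+2^{-n-5}$. In the norms $\lip{\cdot}$, each of the two changes of variables costs one derivative. The operator $v\mapsto\varphi_n*v-v$ has norm $O(\epsilon^{n+1})$ from $C^2$ to $C^1$. Hence
\begin{equation}\label{eqn:mollify}
\lip{r_n}_{C^0(Q)}\leq C\epsilon^{n+1}\lip{h_n}_{C^3},\qquad\lip{G_n}_{H_B}\leq C\epsilon^{-\nu(n+1)}\lip{h_n}_{C^3}.
\end{equation}
Let $z_n\in H_0^1(Q)$ solve $\Aop z_n+\partial_t(mr_n)=0$. The energy estimate gives $\lip{z_n}_{H^1}\leq C\lip{r_n}_{C^0}$. Let $\chi_n$ be a cutoff, independent of $g$, that is supported in $Q_{\lambda_{n+1}}$, equals one on the box of size $\lambda_n+2^{-n-4}$, and satisfies $\|\chi_n\|_{C^7}\leq C^{n+1}$. Put
\[
f_n=\Aop(\chi_nz_n)+m\,\partial_tr_n=A\nabla\chi_n\cdot\nabla z_n+\operatorname{div}(z_nA\nabla\chi_n).
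\]
The first expression shows that $\int_Qf_n=0$. The second involves $z_n$ only on $\operatorname{supp}\nabla\chi_n$. For every $g\in U$, we have $\Aop z_n=0$ within distance $c2^{-n}$ of that set. Apply interior Schauder estimates in $C^{6,1/2}$ to $z_n$, and to the difference of the functions $z_n$ for two values of $g$. Since $\lip{A}_{C^6}<\infty$, they give
\[
\lip{f_n}_{C^5}\leq C^{n+1}\lip{z_n}_{H^1}.
\]
Let $(w_{n+1},h_{n+1})$ be the solution from Lemma \ref{lem:solve} with right hand side $-f_n$. It is supported in $Q_{\lambda_{n+1}}$, and
\begin{gather}
\Aop(\chi_nz_n+w_{n+1})+m\,\partial_t(\Theta'G_n-h_n+h_{n+1})=0,\label{eqn:step}\\
\lip{\chi_nz_n}_{H^1}+\lip{w_{n+1}}_{C^5}+\lip{h_{n+1}}_{C^3}\leq(C\epsilon)^{n+1}\lip{h_n}_{C^3}.\label{eqn:gain}
\end{gather}
It follows that $\lip{h_n}_{C^3}\leq(C\epsilon)^{n(n+1)/2}\lip{h_0}_{C^3}$. When $C\epsilon\leq\frac12$, this decay outweighs the geometric growth in \eqref{eqn:mollify}. Thus $G=\sum_nG_n$ converges in $\lip{\cdot}_{H_B}$.

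Set $w=w_0+\sum_n(\chi_nz_n+w_{n+1})$. Add the equations \eqref{eqn:step} to the equation for $(w_0,h_0)$. The terms $h_n$ telescope, and we obtain \eqref{eqn:box} with $h=\Theta'G$. The bound on $w-w_0$ follows from \eqref{eqn:gain}.
\end{proof}

\subsection{Reconnecting the Streamlines}
We will move the medium along the vector field $G$. The next lemma, a simple case of results that go back to Ramer \cite{Ramer} (see also \cite[Chapter 6]{Bogachev}), shows that doing so preserves almost sure properties.

\begin{lemma}\label{lem:ramer}
If $\kappa:W\to H_B$ is bounded and has a sufficiently small Lipschitz constant, then the image of $\mu$ under $I+\kappa$ is absolutely continuous with respect to $\mu$.
\end{lemma}
\begin{proof}
Take an orthonormal basis of $H_B$ that is orthogonal in $W$. Let $P_n$ project onto the span of its first $n$ elements, which we identify with $\R^n$, and let $\kappa_n=P_n\kappa|_{\R^n}$. The imbedding $H_B\hookrightarrow W$ is Hilbert-Schmidt, so a small Lipschitz constant gives $\|D\kappa_n\|_{HS}\leq\frac12$ for all $n$. In particular, $I+\kappa_n$ is bi-Lipschitz. Let $\mu_n$ be the standard Gaussian measure on $\R^n$. By a change of variables and an integration by parts, the relative entropy of $(I+\kappa_n)_\#\mu_n$ with respect to $\mu_n$ is
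\[
\int\Big(\tfrac12|\kappa_n|^2+\operatorname{tr}D\kappa_n-\log\det(I+D\kappa_n)\Big)d\mu_n\leq\tfrac12\sup\|\kappa\|_H^2+1 .
\]
These two measures converge weakly on $W$ to $(I+\kappa)_\#\mu$ and $\mu$. Relative entropy is jointly lower semicontinuous, so it remains finite in the limit.
\end{proof}

\begin{lemma}\label{lem:local}
Let $U'$ be the ball concentric with $U$ and of half its radius. For $\mu$-a.e.\ $g\in U'$, the function $\rho$ is a.e.\ constant on $V$.
\end{lemma}
\begin{proof}
Fix $\gamma$ and $\epsilon$ as in Lemma \ref{lem:invisible}. Multiply $G$ by a Lipschitz cutoff that equals one on $U'$ and is supported in $U$. Let $g_s$ solve $\frac d{ds}g_s=G(g_s)$ with $g_0=g$. The map $g\mapsto g_s-g=\int_0^sG(g_{s'})\,ds'$ is bounded from $W$ to $H_B$ and has Lipschitz constant $O(s)$. By Lemma \ref{lem:ramer}, for $\mu$-a.e.\ $g\in U'$, both $g$ and $g_{1/n}$ are regular for all large $n$. Fix such a $g$. We use its coordinates $\Phi$, and mark the objects that belong to $g_s$ with a subscript $s$.

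\emph{Step 1: nothing changes outside the box.} Let $K=\Phi(Q_{3/4})$. For small $s$ we have $\Phi_s(Q_{1/2})\subset K$. The compactly supported solution in Lemma \ref{lem:invisible} is the finite energy solution in Lemma \ref{lem:perturb}. Hence $\frac d{ds}g_s$ and $\frac d{ds}\nabla u_s$ both vanish outside $K$. It follows that $g_s=g$, $\sigma_s=\sigma$ and $J_s=J$ on $\R^d\setminus K$.

Let $x\in\Phi(Q)\setminus K$. One of the two halves of the streamline through $x$ reaches a face $t=\pm\ell$ without meeting $K$. By (B2) and the monotonicity of $u$ along streamlines, it does not meet $K$ afterwards. This half is therefore a streamline for both media. For a.e.\ $x$ it tends to infinity, so $F$ eventually takes the same values along it in both media. Either half computes the limit \eqref{eqn:rho}. For $s=1/n$ with $n$ large, we conclude that
\begin{equation}\label{eqn:agree}
\rho_s=\rho\quad\text{a.e.\ on }\Phi(Q)\setminus K .
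\end{equation}

\emph{Step 2: a flux identity.} On $\Phi(Q)$, the field $\rho_s\sigma_s-\rho\sigma$ is divergence free and vanishes outside $K$. Pair it with the gradient of the coordinate function $y_j$. Since $\sigma\cdot\nabla y_j=0$, we obtain
\begin{equation}\label{eqn:pair}
\int_{\Phi(Q)}\rho_s\,\frac{\sigma_s-\sigma}s\cdot\nabla y_j\,dx=0 .
\end{equation}
Let $s=1/n\to0$. The difference quotient tends uniformly to $q\nabla w+h\sigma$. Any weak-$*$ limit $\bar\rho$ of $\rho_s$ on $\Phi(Q)$ satisfies $\nabla\cdot(\bar\rho\sigma)=0$, so it does not depend on $t$. By \eqref{eqn:agree}, $\bar\rho=\rho=\rho(y)$. Thus \eqref{eqn:pair} gives $\int_Q\rho\,(A\nabla w)^j\,dt\,dy=0$. Lemma \ref{lem:invisible} and \eqref{eqn:flux} now yield
\[
\Big|\int_{Q'}\rho\,\gamma_j\,dy\Big|\leq C\epsilon .
\]

\emph{Step 3: conclusion.} Let $\epsilon\to0$ along a sequence. For each $\gamma$ and $\mu$-a.e.\ $g\in U'$, we get $\int\rho\gamma_j\,dy=0$ for all $j$. Given $i$, choose $j\neq i$; this is where $d\geq3$ is used. For $\zeta\in C_c^\infty(\frac14Q')$, take $\gamma_j=\partial_i\zeta$ and $\gamma_i=-\partial_j\zeta$, with all other components zero. Then $\int\rho\,\partial_i\zeta\,dy=0$. Using countably many $\zeta$, we see that $\rho$ is a.e.\ constant on $\frac14Q'$, and hence on $V$.
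\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic} for $d\geq3$]
Each pair $(g_*,x_*)$ considered in Section \ref{sec:invisible} has a neighborhood $U'\times V$ to which Lemma \ref{lem:local} applies. Since $W\times B$ is a separable metric space, countably many of these neighborhoods cover all such pairs. Thus, for $\mu$-a.e.\ $g$, the function $\rho$ is a.e.\ constant near each noncritical point of $u$ in $B$.

Integrate over $\omega'$ and let $B$ run through a sequence of balls that exhausts $\R^d$. Almost surely, $\rho$ is locally a.e.\ constant on $\{\nabla u\neq0\}$. By (F2), this set is connected and has full measure. Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\section{Approximation by a Finite Noise Problem}\label{sec:finite}
Theorem \ref{thm:ident} justifies, for the model \eqref{eqn:model}, the idea in \cite{BvW} of expressing the coefficient through finitely many random variables taken from the data. Let $Y_1,Y_2,\dots$ generate the $\sigma$-algebra of $\nabla u$. They may be, for instance, its coefficients in orthonormal bases on the unit cubes. Let $b_n$ be stationary approximations of the data, with $b_n(0)\to\nabla u(0)$ in $L^{3/2}(\Omega)$. For $p\in L^3(\Omega)$, define the equation error
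\[
\mathcal E_n(p)=\Exp\sup\Big\{\int p(\tau_x\omega)\,b_n(x)\cdot\nabla\varphi(x)\,dx:\ \varphi\in C_c^1(B_1),\ |\nabla\varphi|\leq1\Big\},
\]
and let $\mathcal E$ be the same expression with $\nabla u$ in place of $b_n$. By H\"older's inequality, these are continuous seminorms on $L^3(\Omega)$. For $\beta_n>0$, the strictly convex problem
\begin{equation}\label{eqn:Pn}\tag{$P^n$}
\min\ \mathcal E_n(p)^2+\beta_n\|p\|_{L^3}^2\qquad\text{s.t.}\quad p=p(Y_1,\dots,Y_n),\quad\Exp[p]=1
\end{equation}
has a unique minimizer $q_n^*$. Put $q^*=q(0)/\Exp[q]$, $\hat q_n=\Exp[q^*\mid Y_1,\dots,Y_n]$, and
\[
\delta_n=\|\hat q_n-q^*\|_{L^3}+\|b_n(0)-\nabla u(0)\|_{L^{3/2}} .
\]

\begin{thm}[Convergence of Finite Noise Estimates]
We have $\delta_n\to0$. If $\beta_n\to0$ and $\delta_n^2/\beta_n\to0$, then $q_n^*\to q^*$ strongly in $L^3(\Omega)$.
\end{thm}
\begin{proof}
Theorem \ref{thm:ident}(ii) and martingale convergence give $\delta_n\to0$. The rest is the usual argument for Tikhonov regularization. We have $\mathcal E(q^*)=0$ and $|\mathcal E_n(p)-\mathcal E(p)|\leq C\delta_n\|p\|_{L^3}$. Comparing $q_n^*$ with the feasible point $\hat q_n$ gives
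\[
\mathcal E_n(q_n^*)^2+\beta_n\|q_n^*\|_{L^3}^2\leq C\delta_n^2+\beta_n\|q^*\|_{L^3}^2 .
\]
Hence $\limsup\|q_n^*\|_{L^3}\leq\|q^*\|_{L^3}$ and $\mathcal E(q_n^*)\to0$. Every weak limit point $p$ has $\Exp[p]=1$ and $\mathcal E(p)=0$. By stationarity, $\nabla\cdot(p(\tau_x\omega)\nabla u)=0$ on all of $\R^d$, so $p=q^*$ by Theorem \ref{thm:ident}(i). Since $L^3$ is uniformly convex, weak convergence and the bound on the norms imply strong convergence.
\end{proof}

\section{Examples}\label{sec:examples}
\begin{example}
Let $\omega$ be a stationary Gaussian field with $C^k$ sample paths and a spectral density bounded below by $c(1+|\varkappa|)^{-N}$ for some $c,N>0$. Subtracting $c_0(1+|\varkappa|^2)^{-\nu}$ from this density, with $c_0$ small and $\nu$ large, gives the decomposition in Assumption \ref{ass:medium}. The choice $\Theta(t)=t$ covers all lognormal Mat\'ern coefficients of smoothness greater than $k$, with any variance and correlation length. A bounded $\Theta$, such as $\arctan$, gives coefficients with uniform upper and lower bounds.
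\end{example}

\begin{example}
The Gaussian component cannot simply be omitted. Let $q$ be a layered medium that depends only on $x_2$, and let $\be$ be the first coordinate vector. Then $u=x_1$ whatever the layers are, even if $q$ is smooth, stationary and ergodic. By Theorem \ref{thm:ident}, adding an arbitrarily small $\xi$ to such a medium makes the resulting coefficient identifiable.
\end{example}

\begin{example}
In Theorem \ref{thm:ident}(i), the competitor $\tilde q$ is a function of the medium or, equivalently, of the data. In the plane some restriction of this kind is necessary. Let $\alpha$ be uniform on $[0,2\pi]$ and independent of $\omega$. Then $\tilde q=q\exp(\sin(\psi+\alpha))$ has a shift invariant law and satisfies $\nabla\cdot(\tilde q\nabla u)=0$. This coefficient contains randomness that is absent from the data, so the ansatz in \eqref{eqn:Pn} excludes it.
\end{example}

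\section{Conclusion}
We have shown that steady Darcy flow through a smooth ergodic medium with a Gaussian component is ergodic in every dimension $d\geq2$. As a result, one pressure field determines both the realization and the law of the coefficient, up to a constant factor, and finite noise estimates converge to the true coefficient. Our arguments are qualitative and give no rate of convergence in \eqref{eqn:formula}. They do not cover rough media, such as those with exponential covariance, or media with analytic sample paths, and we have not optimized the value $k=9$. We also leave open whether, for $d\geq3$, uniqueness extends to stationary competitors that carry additional randomness.

\begin{thebibliography}{99}
\bibitem{Alessandrini} G. Alessandrini, \emph{An identification problem for an elliptic equation in two variables}, Ann. Mat. Pura Appl., 145 (1986), pp. 265--295.
\bibitem{AN} G. Alessandrini and V. Nesi, \emph{Univalent $\sigma$-harmonic mappings}, Arch. Ration. Mech. Anal., 158 (2001), pp. 155--171.
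\bibitem{BFO} P. Bella, B. Fehrman, and F. Otto, \emph{A Liouville theorem for elliptic systems with degenerate ergodic coefficients}, Ann. Appl. Probab., 28 (2018); arXiv:1605.00687.
\bibitem{Bogachev} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{Bonito} A. Bonito, A. Cohen, R. DeVore, G. Petrova, and G. Welper, \emph{Diffusion coefficients estimation for elliptic partial differential equations}, SIAM J. Math. Anal., 49 (2017), pp. 1570--1592.
\bibitem{BvW} J. Borggaard and H.-W. van Wyk, \emph{Gradient-based estimation of uncertain parameters for elliptic partial differential equations}, arXiv:1410.4749, 2014.
\bibitem{BMT} M. Briane, G. W. Milton, and A. Treibergs, \emph{Which electric fields are realizable in conducting materials?}, ESAIM Math. Model. Numer. Anal., 48 (2014), pp. 307--323.
\bibitem{Carstea} C. I. C\^arstea, \emph{A note on several inverse problems with generally random coefficients}, arXiv:2605.20004, 2026.
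\bibitem{Dagan} G. Dagan, \emph{Flow and Transport in Porous Formations}, Springer, 1989.
\bibitem{JKO} V. V. Jikov, S. M. Kozlov, and O. A. Oleinik, \emph{Homogenization of Differential Operators and Integral Functionals}, Springer, 1994.
\bibitem{KV} P. K. Kitanidis and E. G. Vomvoris, \emph{A geostatistical approach to the inverse problem in groundwater modeling (steady state) and one-dimensional simulations}, Water Resour. Res., 19 (1983), pp. 677--690.
\bibitem{KLO} T. Komorowski, C. Landim, and S. Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.
\bibitem{Legoll} F. Legoll, W. Minvielle, A. Obliger, and M. Simon, \emph{A parameter identification problem in stochastic homogenization}, arXiv:1402.0982, 2014.
\bibitem{LyonsSchramm} R. Lyons and O. Schramm, \emph{Indistinguishability of percolation clusters}, Ann. Probab., 27 (1999), pp. 1809--1836.
\bibitem{MW} N. D. Mermin and H. Wagner, \emph{Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models}, Phys. Rev. Lett., 17 (1966), pp. 1133--1136.
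\bibitem{NV} A. Naber and D. Valtorta, \emph{Volume estimates on the critical sets of solutions to elliptic PDEs}, Comm. Pure Appl. Math., 70 (2017); arXiv:1403.4176.
\bibitem{Pfister} C.-E. Pfister, \emph{On the symmetry of the Gibbs states in two dimensional lattice systems}, Comm. Math. Phys., 79 (1981), pp. 181--188.
\bibitem{PortStone} S. C. Port and C. J. Stone, \emph{Random measures and their application to motion in an incompressible fluid}, J. Appl. Probab., 13 (1976), pp. 498--506.
\bibitem{Ramer} R. Ramer, \emph{On nonlinear transformations of Gaussian measures}, J. Funct. Anal., 15 (1974), pp. 166--187.
\bibitem{Richter} G. R. Richter, \emph{An inverse problem for the steady state diffusion equation}, SIAM J. Appl. Math., 41 (1981), pp. 210--221.
\bibitem{Vadeboncoeur} A. Vadeboncoeur, M. Girolami, K. Bhattacharya, and A. M. Stuart, \emph{Distributional inverse homogenization}, arXiv:2604.14083, 2026.
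\bibitem{Zirbel} C. L. Zirbel, \emph{Lagrangian observations of homogeneous random environments}, Adv. in Appl. Probab., 33 (2001), pp. 810--835.
\end{thebibliography}

\end{document}
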